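# A Short Proof of Completeness for Heuristic Search in Online POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Online POMDP planners must decide which reachable beliefs deserve their limited time. Anytime Error Minimization Search (AEMS) scores each fringe belief and expands the one with the highest score. Ross, Pineau and Chaib-draa proved that this search is complete and $\epsilon$-optimal for a broad class of scores. We give a simpler, self-contained proof under the same hypotheses. It applies the pigeonhole principle once, to a weighted form of the excess uncertainty of Smith and Simmons, and shows that every unsolved tree has a fringe node whose score exceeds an explicit constant. The argument also bounds the number of expansions, independently of the root belief and of the observation probabilities.

## 1 Introduction

An agent in a Partially Observable Markov Decision Process (POMDP) can plan by growing a tree from its current belief, using offline bounds to evaluate the fringe. Growing the tree uniformly attains any desired precision, but is costly. Best-first methods such as AEMS [1] concentrate on the most promising nodes, and so need an argument that no essential branch is neglected forever. Ross, Pineau and Chaib-draa supplied one [2, Theorem 2]: AEMS reaches precision $\epsilon$ in finite time provided that, at nodes not yet solved to that precision, the weight of the action with the best upper bound stays bounded away from zero. The theorem has since been surveyed [3], applied to a hybrid planner [4], and extended to cyclic search graphs [5]. Its proof unfolds an error recurrence over a whole subtree, and then controls the scores through infima over families of possible trees.

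This paper shows that both steps can be replaced by examining one node of one tree. The tool is *excess uncertainty*, which Smith and Simmons introduced, together with its one-step inequality, to steer HSVI [6]. DESPOT [7] uses a version weighted by the probability of reaching a node. Those algorithms are designed to follow the excess, whereas AEMS never computes it. Our contribution is to observe that, with a suitable threshold, the excess gives a uniform lower bound on the best AEMS score, for every heuristic covered by the theorem. No result from these papers is assumed below.

## 2 Background: POMDP

We work with a finite action set $A$, a finite observation set $\Omega$ and a discount factor $\gamma\in[0,1)$, with the convention $\gamma^0=1$. Taking action $a$ in belief $b$ earns expected reward $R(b,a)$. It produces observation $o$ with probability $P(o|b,a)$, after which the belief becomes $\tau(b,a,o)$. Sums over $o$ range over the observations of positive probability. The optimal values satisfy

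$$V^*(b)=\max_{a\in A}Q^*(b,a),\qquad Q^*(b,a)=R(b,a)+\gamma\sum_o P(o|b,a)\,V^*(\tau(b,a,o)).$$

As in [2], we are given bounded functions $L\le V^*\le U$. We write $\hat e=U-L$ and fix a constant $M>0$ with $\hat e\le M$.

## 3 Online Search Trees

A *node* is a finite action/observation sequence starting at the root belief $b_0$. We use the same letter for a node and its belief, but different sequences are different nodes. The depth $d(b)$ is the number of actions in the sequence. Expanding $b$ adds all its children $\tau(b,a,o)$. A *tree* $T$ results from finitely many expansions. Its unexpanded nodes form the fringe $\mathcal F(T)$, and its other nodes are *internal*.

On the fringe, $U_T=U$ and $L_T=L$. At an internal node,

$$U_T(b)=\max_a U_T(b,a),\qquad U_T(b,a)=R(b,a)+\gamma\sum_o P(o|b,a)\,U_T(\tau(b,a,o)), \tag{1}$$

and $L_T$ is defined in the same way. These backups preserve inequalities, so induction from the fringe gives

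$$L_T(b)\le V^*(b)\le U_T(b),\qquad L_T(b,a)\le Q^*(b,a)\le U_T(b,a). \tag{2}$$

The *gaps* are $\hat e_T(b)=U_T(b)-L_T(b)$ and $\hat e_T(b,a)=U_T(b,a)-L_T(b,a)$. At each internal node, $\hat a_b^T$ denotes a chosen maximizer of $U_T(b,a)$.

## 4 Anytime Error Minimization Search

We first recall the heuristics and the algorithm of [1, 2], and then prove the theorem.

### 4.1 Search Heuristics

A heuristic assigns a weight $\hat\pi_T(b,a)\in[0,1]$ to each action at each internal node. These weights may depend on the whole tree. They determine path weights $w_T(b)\in[0,1]$ by

$$w_T(b_0)=1,\qquad w_T(\tau(b,a,o))=w_T(b)\,\hat\pi_T(b,a)\,P(o|b,a). \tag{3}$$

The *score* of a fringe node is

$$H_T(b)=\gamma^{d(b)}\,w_T(b)\,\hat e(b), \tag{4}$$

and $\widetilde b(T)$ is any fringe node of maximum score. In the notation of [2], $w_T(b)=P(h_T^{b_0,b}|b_0,\hat\pi_T)$ and $H_T(b)=\hat e_T(b_0,b)$.

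Two heuristics are singled out in [2]. **AEMS1** takes $\hat\pi_T(b,a)=u_a/\sum_{a'}u_{a'}$, where

$$u_a=\begin{cases}(U_T(b,a)-L_T(b))^2/\hat e_T(b,a)&\text{if }U_T(b,a)>L_T(b),\\ 0&\text{otherwise.}\end{cases} \tag{5}$$

All the $u_a$ vanish only if $\hat e_T(b)=0$, in which case any weights may be used. **AEMS2** gives weight 1 to $\hat a_b^T$ and weight 0 to the other actions.

### 4.2 Algorithm

Completeness concerns what the search achieves when given enough time, so we state it without its time limit.

> **Algorithm 1** AEMS, started from a tree $T$ with precision $\epsilon$
>
> 1. While $\hat e_T(b_0)>\epsilon$: expand $\widetilde b(T)$, then update the bounds and weights.
> 2. Return an action maximizing $L_T(b_0,a)$.

The algorithm is *complete* if the loop ends after finitely many expansions, and *$\epsilon$-optimal* if the final tree satisfies $V^*(b_0)-L_T(b_0)\le\epsilon$. Step 2 presupposes that the root has been expanded. By (2), the action $a$ it returns has $Q^*(b_0,a)\ge L_T(b_0,a)=L_T(b_0)$, so $\epsilon$-optimality also gives $Q^*(b_0,a)\ge V^*(b_0)-\epsilon$.

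### 4.3 Completeness and Optimality

We need one standard fact about backups, which also appears in [2, 6].

**Lemma 1.** *If $b$ is an internal node of $T$ and $a=\hat a_b^T$, then*

$$\hat e_T(b)\le\hat e_T(b,a)=\gamma\sum_o P(o|b,a)\,\hat e_T(\tau(b,a,o)).$$

*Proof.* We have $U_T(b)=U_T(b,a)$ and $L_T(b)\ge L_T(b,a)$. The rewards cancel in $U_T(b,a)-L_T(b,a)$. $\square$

**Theorem 1** (Ross, Pineau and Chaib-draa [2, Theorem 2])**.** *Let $\epsilon>0$, and suppose that*

$$\inf_{b,T\,:\,\hat e_T(b)>\epsilon}\hat\pi_T(b,\hat a_b^T)>0.$$

*Then Algorithm 1, started from any tree, is complete and $\epsilon$-optimal.*

*Proof.* Let $c\in(0,1]$ be a lower bound for the infimum, and put $q=c/|\Omega|$. Choose an integer $D\ge0$ with $\gamma^DM\le\epsilon$, and put $\delta=(1-\gamma)\epsilon\,q^D>0$.

Consider any tree $T$ with $\hat e_T(b_0)>\epsilon$. Define the weighted excess of a node by $x(b)=w_T(b)\big(\gamma^{d(b)}\hat e_T(b)-\gamma\epsilon\big)$. The inequality

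$$x(b)>(1-\gamma)\epsilon\,q^{d(b)} \tag{6}$$

holds at the root. **Let $b$ be a deepest node of $T$ at which it holds.** Since $x(b)>0$, we have $\gamma^{d(b)}\hat e_T(b)>\gamma\epsilon$. Hence $\hat e_T(b)>\epsilon$: at the root this is assumed, and elsewhere $\gamma^{d(b)}\le\gamma$.

Suppose that $b$ is internal, and let $a=\hat a_b^T$. By (3), Lemma 1 and the hypothesis,

$$\sum_o x(\tau(b,a,o))=\hat\pi_T(b,a)\,w_T(b)\big(\gamma^{d(b)}\hat e_T(b,a)-\gamma\epsilon\big)\ \ge\ c\,x(b).$$

The sum has at most $|\Omega|$ terms, so one of them is at least $q\,x(b)$. That child satisfies (6), contrary to the choice of $b$.

So $b$ is a fringe node. Then $\gamma^{d(b)}M\ge\gamma^{d(b)}\hat e(b)>\gamma\epsilon\ge\gamma^{D+1}M$, which forces $d(b)\le D$, and (6) gives $x(b)>\delta$. The node selected for expansion therefore satisfies

$$\gamma^{d(\widetilde b(T))}M\ \ge\ H_T(\widetilde b(T))\ \ge\ H_T(b)\ \ge\ x(b)\ >\ \delta. \tag{7}$$

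Since $\delta$ does not depend on $T$, this confines all expansions to a bounded depth. There are finitely many nodes within that depth and none is expanded twice, so the loop ends. When it does, (2) gives $V^*(b_0)-L_T(b_0)\le\hat e_T(b_0)\le\epsilon$. $\square$

The threshold $\gamma\epsilon$ serves two purposes. It is smaller than $\epsilon$, so an unsolved root has excess bounded away from zero. It is also large enough that any other node of positive excess has gap above $\epsilon$, which is where the hypothesis applies. Thresholds below the root gap are used to direct exploration in anytime HSVI [6] and in DESPOT [7].

The two admissibility results of [2] follow by exhibiting $c$.

**Corollary 1.** *AEMS2 is complete and $\epsilon$-optimal for every $\epsilon>0$.*

*Proof.* Take $c=1$. $\square$

**Corollary 2.** *AEMS1 is complete and $\epsilon$-optimal for every $\epsilon>0$.*

*Proof.* Lemma 1 and induction from the fringe give $\hat e_T(b)\le\hat e_T(b,\hat a_b^T)\le M$ at every internal node. Suppose $g=\hat e_T(b)>\epsilon$. Since $\hat e_T(b,a)\ge U_T(b,a)-L_T(b)$, each nonzero $u_a$ in (5) is at most $U_T(b,a)-L_T(b)\le g$. For $a=\hat a_b^T$ we have $u_a=g^2/\hat e_T(b,a)\ge g^2/M$. Thus $\hat\pi_T(b,\hat a_b^T)\ge g/(|A|M)>\epsilon/(|A|M)$, and Theorem 1 applies. $\square$

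Because $\delta$ is explicit, we can also count the expansions.

**Corollary 3.** *Under the hypothesis of Theorem 1, let $c$ be as in its proof, and suppose that $\gamma>0$, $\epsilon\le M$ and $|A||\Omega|\ge2$. Then Algorithm 1 performs at most*

$$2\left[\frac{|\Omega|}{c(1-\gamma)}\left(\frac M\epsilon\right)^{1+\beta}\right]^{\alpha}\ \text{ expansions, where }\quad \alpha=\frac{\ln(|A||\Omega|)}{\ln(1/\gamma)},\quad \beta=\frac{\ln(|\Omega|/c)}{\ln(1/\gamma)}.$$

*Proof.* By (7), every expanded node has depth less than $\lambda=\ln(M/\delta)/\ln(1/\gamma)$. Summing a geometric series, there are at most $2(|A||\Omega|)^\lambda=2(M/\delta)^\alpha$ such nodes. The choice $D=\lceil\ln(M/\epsilon)/\ln(1/\gamma)\rceil$ gives $q^{-D}\le q^{-1}(M/\epsilon)^\beta$, so $M/\delta$ is at most the bracketed quantity. $\square$

This bound involves neither the root belief, nor the initial tree, nor the observation probabilities. One expansion budget therefore suffices at every step of an online run. For AEMS2 it is polynomial in $1/\epsilon$ when the other parameters are fixed.

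## 5 Comparison with Earlier Proofs

Our proof shares its two elementary ingredients with that of [2]: the inequality in Lemma 1, and the observation that deep nodes have small scores. The main work lies between them, in showing that the best score cannot become too small while the root is unsolved. Table 1 compares the two ways of doing this.

*Table 1: The central steps of the two proofs.*

| Task | Proof in [2] | Present proof |
|---|---|---|
| Relate the root gap to the fringe | A separate lemma unfolds a three-case recurrence into sums over solved internal nodes and the remaining fringe nodes | One pigeonhole step at a deepest node satisfying (6) |
| Handle weights that change as the tree grows | For each node $b$, an infimum over a family of trees $\mathcal T_b$ | Not needed, since only the current tree is examined |
| Bound the best score from below | A set of nodes $\mathcal B$ is built from those infima, and a minimum $E_{min}$ is taken over it | The constant $(1-\gamma)\epsilon q^D$ is read off from (6) |

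The extension to graphs in [5] also proceeds by unfolding the recurrence. The termination arguments for HSVI [6] and DESPOT [7] rely on the search visiting the nodes to which the excess leads. They do not apply directly to AEMS, which may expand a node elsewhere in the tree. In our proof the node $b$ need never be expanded, since it serves only as a point of comparison in (7). Finally, Buşoniu and Munos [8] obtain problem-dependent rates for an MDP planner closely related to AEMS2. Their planner follows the optimistic policy and uses fringe bounds of constant width, so their analysis does not cover the general weights and bounds of Theorem 1.

## 6 Conclusion

We have reproved the completeness and $\epsilon$-optimality of AEMS at full strength, by showing that a deepest node satisfying one inequality lies on the fringe and has a score above a fixed constant. The same argument yields a uniform bound on the number of expansions. That bound is a worst-case guarantee and exceeds the cost of exhaustive lookahead to depth $D$, so it does not explain the good performance of AEMS2 reported in [2]. Problem-dependent bounds in the style of [8], for the whole class of admissible heuristics, would be a natural next step.
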